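# The worst-case number of unstable roots of integral delay systems with interval kernels

Claude

*Autonomous unpublished manuscript*

*Abstract*— The kernel of an integral delay system is allowed to be any measurable matrix function within entrywise distance $\gamma R(\tau)$ of a nominal kernel, with $R$ and the nominal kernel piecewise continuous. The largest number of unstable characteristic roots in this family is studied as $\gamma\to\infty$. Its exact order of growth is determined for every piecewise polynomial nominal kernel. When the uncertain entries form a loop, the order is $\gamma^2$, and the leading coefficient is enclosed between explicit bounds. In every dimension, their ratio is below $2.89$ for constant $R$, and it tends to one as the ratio of the longest to the shortest delay tends to one. For scalar kernels whose delay ratio is below an absolute constant greater than one, the number of unstable roots is proved to be at most $\int\tau a(\tau)^2d\tau$. This inequality is sharp and gives the exact asymptotics in that case.

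## 1. Introduction

Integral delay systems describe the internal dynamics of predictor-based controllers and arise in several other stability problems with delays (Melchor-Aguilar et al. (2010)). Their stability under uncertainty has been studied with Lyapunov-Krasovskii functionals (Melchor-Aguilar (2016)). Exact criteria are available for a known kernel (Ortiz et al. (2021)), and robustness to perturbations of the delays is treated in Chitour et al. (2025). These works ask whether unstable roots are present. When they are, one also needs to know how unstable the system can be. The number of unstable roots fixes the encirclements that a stabilizing loop must produce. The sum of their real parts enters Bode's sensitivity integral (Freudenberg & Looze (1985)) and the data rate needed for stabilization (Nair et al. (2007)).

For a single delay equation, the unstable roots can be counted by the argument principle (Stépán (1989), Hassard (1997)). The closest earlier work is Taghavian (2020), which counts them for a kernel known only to lie between two spline bounds. That algorithm requires a band containing all the Nyquist loci to avoid the point $+1$. It therefore applies only to narrow intervals, all of whose members have the same count. To the best of my knowledge, even the order of magnitude of the largest count in a wider interval has not been determined.

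This problem is addressed here for intervals of half-width $\gamma R(\tau)$. For a piecewise polynomial nominal kernel, the largest count has exact order $\gamma^{2/(1+2\bar q)}$ as $\gamma\to\infty$, where $\bar q$ is a rational number read from the characteristic equation. The only exception is an uncertainty that does not enter this equation. If the uncertain entries form a loop, then $\bar q=0$ and the growth is quadratic. Scaling one fixed perturbation of bounded variation gives only $O(\gamma)$ unstable roots, so the bounding kernels do not reveal this behavior. The coefficient of $\gamma^2$ is bounded on both sides by means of a matrix balancing problem. It is found exactly for scalar systems whose delays lie in a sufficiently narrow relative range.

Several known ideas are used. The upper bounds follow the volume method for attractor dimension (Temam (1997); for delay equations see Mallet-Paret (1976) and Anikushin & Romanov (2026)). The constant $\ln 2$ arises as in the bound of Sadov (2016) for cyclic sums. The lower bounds use quadratic phases, as in the construction of flat polynomials (Kahane (1980)). Locally, they produce the root chains familiar from equations with a large delay (Lichtner et al. (2011)).

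Section 2 formulates the problem, and section 3 contains the results and their proofs. Section 4 collects the resulting computations, section 5 gives examples, and section 6 concludes. Throughout, $j=\sqrt{-1}$, $\|.\|_F$ is the Frobenius norm, moduli and inequalities of matrices are entrywise, and roots are counted with multiplicity. A matrix position $(i,k)$ is abbreviated by $\alpha$.

## 2. Preliminaries

Consider the system

$$x(t)=\int_0^{\bar\tau}A(\tau)x(t-\tau)\,d\tau \tag{1}$$

with an $n\times n$ kernel. All kernels are square integrable and vanish outside a window $[\underline\tau,\bar\tau]$, where $0\le\underline\tau<\bar\tau$. The choice $\underline\tau=0$ imposes no dead time. The characteristic equation is

$$\Delta(s)=\det(I_n-M(s))=0,\qquad M(s)=\int_0^{\bar\tau}A(\tau)e^{-s\tau}d\tau. \tag{2}$$

Since $M(s)\to0$ as $|s|\to\infty$ in any right half plane, such a half plane contains finitely many roots. Let $\zeta(A)$ be the number of roots with $\operatorname{Re}s\ge0$, and let $H(A)$ be the sum of their real parts. Let $\zeta^+(A)$ be the number of roots with $\operatorname{Re}s>0$. These definitions are also used for auxiliary complex kernels.

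Let $\hat A$ and $R\ge0$ be real, bounded and piecewise continuous kernels. Define the interval family

$$\mathcal A_\gamma=\{A\text{ real and measurable}:\ |A(\tau)-\hat A(\tau)|\le\gamma R(\tau)\}. \tag{3}$$

The suprema of $\zeta$ and $H$ over $\mathcal A_\gamma$ are denoted by $\zeta_{\max}(\gamma)$ and $H_{\max}(\gamma)$. An interval $\underline A\le A\le\bar A$ corresponds to $\hat A=(\bar A+\underline A)/2$, $R=(\bar A-\underline A)/2$ and $\gamma=1$.

A constant similarity does not change (2). This motivates the balanced energy

$$\mathcal E(A)=\inf_D\int_0^{\bar\tau}\|DA(\tau)D^{-1}\|_F^2\,d\tau, \tag{4}$$

where $D$ ranges over the positive diagonal matrices. A position $\alpha=(i,k)$ is called uncertain if $\int R_\alpha>0$. The graph of $R$ has an arc from $i$ to $k$ for each uncertain position. Cycles are simple directed cycles, and an uncertain diagonal entry is a cycle of length one.

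**Lemma 1 (Osborne (1960), Eaves et al. (1985))**

Let $R^\circ$ be obtained from $R$ by setting to zero the entries that lie on no cycle. There are a positive diagonal matrix $D$ and weights $w_\Gamma\ge0$, indexed by the cycles, such that $R^*=DR^\circ D^{-1}$ satisfies

$$\int\|R^*\|_F^2\,d\tau=\mathcal E(R),\qquad \int (R^*_\alpha)^2d\tau=\sum_{\Gamma\ni\alpha}w_\Gamma\quad\text{for every }\alpha. \tag{5}$$

Proof:

The arcs between different strongly connected components can be scaled towards zero without changing the others. Within a component, the objective in (4) tends to infinity when some ratio of diagonal entries of $D$ does, so its minimum is attained. At the minimum, the matrix $[\int(R^*_\alpha)^2]$ has equal $i$th row and column sums for every $i$. Such a matrix is a nonnegative combination of cycles, as is seen by subtracting one cycle at a time. ∎

In particular, $\mathcal E(R)>0$ if and only if the graph of $R$ has a cycle. The following standard case of the method of stationary phase is also needed.

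**Lemma 2 (see Stein (1993), Chapter VIII)**

Let $t_1<t_2$. As $\mu\to\pm\infty$,

$$\sqrt{\frac{|\mu|}{2\pi}}\int_{t_1}^{t_2}e^{j\mu(\tau-t)^2/2}e^{-z\tau}d\tau\to\begin{cases}e^{\pm j\pi/4}e^{-zt},&t_1<t<t_2,\\0,&t\notin[t_1,t_2].\end{cases}$$

The convergence is uniform for $z$ in compact subsets of $\mathbb C$ and $t$ in compact subsets of $\mathbb R\setminus\{t_1,t_2\}$.

## 3. Main results

The first theorem bounds the instability of an arbitrary kernel, with constants that do not depend on $n$. Define

$$c_\zeta=\min\left\{\frac{\bar\tau}{\ln2},\ 2\bar\tau-\underline\tau\right\},\qquad c_H=\frac12\min\left\{1,\ \frac1e+\frac{\bar\tau-\underline\tau}{\bar\tau}\right\}. \tag{6}$$

The bound $H\le\mathcal E/2$ contained in the theorem is a half-plane form of Landau's classical inequality for the Mahler measure.

**Theorem 1**

Every kernel satisfies $\zeta(A)\le c_\zeta\,\mathcal E(A)$ and $H(A)\le c_H\,\mathcal E(A)$.

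Proof:

By similarity, it suffices to prove the bounds with $E=\int\|A\|_F^2$ in place of $\mathcal E(A)$. Let $N=\zeta(A)\ge1$.

For a vector polynomial $p$, the function $p(t)e^{s_0t}$ solves (1) on $\mathbb R$ exactly when $(I_n-M(s_0+d/dt))p=0$. By the local Smith form of $I_n-M$, the dimension of the space of these solutions is the multiplicity of $s_0$ in (2). The unstable roots therefore give an $n\times N$ matrix $X(t)=X(0)e^{\Lambda t}$ of independent solutions, where the eigenvalues of $\Lambda$ are these roots.

For a nondegenerate bounded interval $J$, put $K(J)=\int_JX(t)^*X(t)dt$, where the star denotes the conjugate transpose. This matrix is positive definite because $X$ is analytic. With $J_t=[t-\bar\tau,t-\underline\tau]$, the columns of $X(t-\tau)K(J_t)^{-1/2}$ are orthonormal in $L^2([\underline\tau,\bar\tau];\mathbb C^n)$. Equation (1) and Bessel's inequality for each row of $A$ give $\|X(t)K(J_t)^{-1/2}\|_F^2\le E$. Hence

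$$\operatorname{tr}\big(K(J)^{-1}X(t)^*X(t)\big)\le E\qquad\text{whenever }J\supseteq J_t. \tag{7}$$

Choose the basis of solutions so that $K([-\bar\tau,0])=I_N$, and put $Y_t=K([0,t])$. Then $Y_{\bar\tau}=e^{\Lambda^*\bar\tau}e^{\Lambda\bar\tau}$, so

$$y:=(\det Y_{\bar\tau})^{1/N}=\exp(2\bar\tau H(A)/N)\ge1.$$

For $J=[-\bar\tau,t]$, the left side of (7) is the derivative of $\ln\det(I_N+Y_t)$. Thus

$$\det(I_N+Y_t)\le e^{tE},\qquad t\ge0. \tag{8}$$

At $t=\bar\tau$, Minkowski's determinant inequality gives $1+y\le e^{\bar\tau E/N}$. This implies $N\le\bar\tau E/\ln2$ and $H(A)\le E/2$.

Next take $J=[-\bar\tau,\bar\tau-\underline\tau]$ in (7) and integrate over $0\le t\le\bar\tau$. The result is $\operatorname{tr}((I_N+Y_{\bar\tau-\underline\tau})^{-1}Y_{\bar\tau})\le\bar\tau E$. The arithmetic-geometric mean inequality and (8) yield

$$y\,\exp\big(-(\bar\tau-\underline\tau)E/N\big)\le\bar\tau E/N.$$

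Since $y\ge1$ and $e^{-x}\ge1-x$, it follows that $N\le(2\bar\tau-\underline\tau)E$. Taking logarithms and using $\ln x\le x/e$ gives $2\bar\tau H(A)\le(\bar\tau/e+\bar\tau-\underline\tau)E$. ∎

For a scalar kernel, $\pi\int\tau a^2d\tau$ is the area enclosed by the Nyquist curve, counted with multiplicity. The next theorem states that, for a narrow window, each encirclement of $+1$ costs at least the area of the unit disk.

**Theorem 2**

There is an absolute constant $\beta_0>0$ such that, if $\bar\tau\le(1+\beta_0)\underline\tau$, every real scalar kernel $a$ satisfies

$$\zeta(a)\le\int_0^{\bar\tau}\tau\,a(\tau)^2d\tau. \tag{9}$$

Proof:

Both sides of (9) are unchanged when $a(\tau)$ is replaced by $\underline\tau a(\underline\tau\tau)$. So assume that $a\ne0$ is supported in $[1,1+\beta]$, with $\beta$ small. In this proof, $C$ denotes absolute constants.

Multiplying $a$ by $e^{\varepsilon\tau}$ moves every root to the right by $\varepsilon$. By letting $\varepsilon\downarrow0$ through suitable values, it may be assumed that no root is imaginary. The argument principle then shows that $\zeta(a)$ is at most the cardinality of

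$$Z=\{\omega\in\mathbb R:\ M(j\omega)\in[1,\infty)\}.$$

This set is bounded, and the nonzero entire function $\Phi(s)=M(s)-M(-s)$ vanishes on $jZ$. Hence $Z$ is finite. Write

$$M(s)=e^{-s}g(s),\quad u(\omega)=|g(j\omega)|^2,\quad W=\min\{u,|u-1|\},\quad \mathcal D=\int_{\mathbb R}W\,d\omega<\infty.$$

The proof obtains a surplus of $\mathcal D/2$ and shows that all error terms are at most $C\beta\mathcal D$.

*Step 1: the variation of $u$.* This step uses a two-well interpolation inequality of the type in Fonseca & Mantegazza (2000). On an interval $J$ of length $L$, put $m=\min_J|u'|$. If $m>0$, the part of $J$ where $W<y$ has measure at most $4y/m$, so $\int_JW\ge mL^2/8$. Since $|u'|\le m+\int_J|u''|$ on $J$, in all cases

$$\int_J|u'|\le\frac8L\int_JW+L\int_J|u''|.$$

The function $u$ is integrable and has spectrum in $[-\beta,\beta]$. Bernstein's inequality in $L^1$ (Boas (1954), Chapter 11) gives $\|u''\|_1\le\beta\|u'\|_1<\infty$. Summing over a partition of $\mathbb R$ with $L=1/(2\beta)$ yields

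$$\|u'\|_1\le32\beta\mathcal D. \tag{10}$$

*Step 2: a local majorant.* Let $U=\kappa*u$, where $\kappa(\omega)=\beta(1+\beta|\omega|)^{-3}$. One has $\int\kappa=1$, $\int|\omega|\kappa=1/\beta$ and $|\kappa'|\le3\beta\kappa$. Therefore

$$\|U-u\|_1\le32\mathcal D,\qquad|U'|\le3\beta U. \tag{11}$$

Fix a smooth function $\chi$ that equals one on $[0,1]$ and is supported in $[-1,2]$. Then $g(s)=\int a(1+t)\chi(t/\beta)e^{-st}dt$. So $g(\sigma+j\,\cdot)$ is the convolution of $g(j\,\cdot)/2\pi$ with the Fourier transform of $\chi(t/\beta)e^{-\sigma t}$. Integration by parts bounds this transform by $Ce^{2\beta|\sigma|}\kappa$. The same argument applies to $g'$, with $-t\chi(t/\beta)$ as the cutoff. The Cauchy-Schwarz inequality gives

$$|g(\sigma+j\omega)|+\beta^{-1}|g'(\sigma+j\omega)|\le Ce^{2\beta|\sigma|}\sqrt{U(\omega)}. \tag{12}$$

*Step 3: points of $Z$ where $U\le1/\beta$.* Let $N_1$ be their number. By Parseval's identity,

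$$2\pi\int\tau a^2d\tau=\int_{\mathbb R}p\,d\omega,\qquad p(\omega)=u(\omega)-\operatorname{Re}\{g'(j\omega)\overline{g(j\omega)}\}.$$

Wherever $u\ne0$, one has $p=u\theta'$ with $\theta=-\arg M(j\omega)$.

Let $\omega_0$ be one of these $N_1$ points. For $|\omega-\omega_0|\le2\pi$, (11) and (12) give $|g'(j\omega)|\le C\sqrt\beta$. As $|g(j\omega_0)|\ge1$, it follows that $|g|\ge1/2$ and $\theta'\ge1/2$ there. Hence there is an interval $J$ on which $\theta$ increases from $\theta(\omega_0)-\pi$ to $\theta(\omega_0)+\pi$, with $\theta'\ge1/2$.

The intervals of distinct points have disjoint interiors. Otherwise $\theta$ would increase on their union and take, at the two points, distinct multiples of $2\pi$ that are less than $2\pi$ apart. Since $u(\omega_0)\ge1$, one has $(1-u)_+\le\int_J|u'|$ on $J$. Thus

$$\int_Jp\,d\omega=2\pi+\int_J\big(|u-1|-2(1-u)_+\big)d\theta\ge2\pi+\frac12\int_JW-4\pi\int_J|u'|.$$

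Outside these intervals, (12) and $W\le u$ give

$$p\ge u-C\beta\sqrt{uU}\ge W/2-C\beta|U-u|.$$

Adding these estimates and using (10) and (11),

$$2\pi\int\tau a^2d\tau\ge2\pi N_1+(1/2-C\beta)\mathcal D. \tag{13}$$

*Step 4: the remaining points of $Z$.* Let $N_2$ be their number. They lie in the bounded open set $\mathcal O=\{U>1/(2\beta)\}$. Because $U\le1+W+|U-u|$, the measure of $\mathcal O$ is at most $C\beta\mathcal D$.

Consider a component of $\mathcal O$, of length $\rho$, that contains such a point $\omega_0$. At its endpoints $U=1/(2\beta)$, so (11) gives $\rho\ge(\ln2)/(3\beta)$. Since $a$ is real, (11) and (12) show that

$$|g(\pm s)|\le C\beta^{-1/2}e^{19\beta\rho}\le e^{\rho/8}\qquad\text{for }|s-j\omega_0|\le5\rho,$$

provided $\beta$ is small.

Apply Hadamard's three circles theorem to $g$, with center $j\omega_0-\rho/2$ and radii $\rho/4$, $\rho/2$, $\rho$. The maximum on the middle circle is at least one. So some point $s_1$ of the inner circle satisfies $|g(s_1)|\ge e^{-\rho/8}$. As $\operatorname{Re}s_1\le-\rho/4$,

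$$|\Phi(s_1)|\ge e^{\rho/8}-e^{-\rho/8}\ge1.$$

Also $|\Phi(s)|\le e^{6\rho}$ for $|s-s_1|\le4\rho$. By Jensen's formula, $\Phi$ has at most $9\rho$ zeros within distance $2\rho$ of $s_1$. These include all points $j\omega$ with $\omega\in Z$ in the component. Summing over the components gives $N_2\le C\beta\mathcal D$.

Together with (13), this yields $2\pi\int\tau a^2\ge2\pi\zeta(a)+(1/2-C\beta)\mathcal D$. The last term is nonnegative when $\beta$ is below an absolute constant. ∎

Matching lower bounds require members of (3) that convert almost all of the available energy into unstable roots. They are built in three lemmas. The first shows that widely separated frequency bands contribute independently.

**Lemma 3**

Let $B_l$ be finitely many complex kernels, and let $\omega_l$ be distinct nonzero real numbers. Put $A_\nu(\tau)=\hat A(\tau)+\sum_lB_l(\tau)e^{j\nu\omega_l\tau}$. Then

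$$\liminf_{\nu\to\infty}\zeta^+(A_\nu)\ge\sum_l\zeta^+(B_l),\qquad\liminf_{\nu\to\infty}H(A_\nu)\ge\sum_lH(B_l).$$

Proof:

By the Riemann-Lebesgue lemma, the transform of $A_\nu$ at $s+j\nu\omega_l$ converges to the transform of $B_l$ at $s$, locally uniformly. Apply Hurwitz's theorem near each root of $B_l$ in the open right half plane. For large $\nu$, the roots obtained for different $l$ are distinct. ∎

The second lemma counts the roots produced by frequency sweeps placed along one cycle.

**Lemma 4**

Let $\Gamma$ be a cycle of length $m$. For $\alpha\in\Gamma$, let $r_\alpha\ge0$ be step functions with a common energy $\int r_\alpha^2=w>0$. Define $\Psi_\alpha$ by $\Psi_\alpha(0)=0$ and $\Psi_\alpha'(\tau)=\int_0^\tau r_\alpha^2$. Fix $c\in\mathbb C$ and a real $\mu\ne0$ such that $\varrho=|c|\sqrt{2\pi/|\mu|}>1$. Let $B$ have the entries

$$B_\alpha(\tau)=\gamma c\,r_\alpha(\tau)\exp\big(j\mu\gamma^2\Psi_\alpha(\tau)\big),\qquad\alpha\in\Gamma,$$

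and zeros elsewhere. Then

$$\liminf_{\gamma\to\infty}\frac{\zeta^+(B)}{\gamma^2}\ge\frac{|\mu|}{2\pi}\sum_{\alpha\in\Gamma}\int\tau r_\alpha^2d\tau,\qquad\liminf_{\gamma\to\infty}\frac{H(B)}{\gamma^2}\ge\frac{|\mu|}{2\pi}\,mw\ln\varrho. \tag{14}$$

Proof:

The characteristic function of $B$ is $\Delta=1-\prod_{\alpha\in\Gamma}M_\alpha$. For all but finitely many $\xi\in(0,w)$, each equation $\Psi_\alpha'(t)=\xi$ has a unique solution $t_\alpha(\xi)$, interior to a step of positive height. The phase $\Psi_\alpha(\tau)-\xi\tau$ is quadratic on each such step. Lemma 2, applied to every step, gives

$$M_\alpha(j\mu\gamma^2\xi+z)=\varrho\,e^{j\phi_\alpha}e^{-zt_\alpha(\xi)}+o(1)$$

locally uniformly in $z$, with real phases $\phi_\alpha$ independent of $z$. With $T(\xi)=\sum_\alpha t_\alpha(\xi)>0$, it follows that

$$\Delta(j\mu\gamma^2\xi+z)=1-\varrho^me^{j\phi}e^{-zT(\xi)}+o(1).$$

The zeros of the main part lie on the line $\operatorname{Re}z=m\ln\varrho/T(\xi)$, with spacing $2\pi/T(\xi)$.

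Fix $L>0$, and apply Hurwitz's theorem along subsequences on which $e^{j\phi}$ converges. For large $\gamma$, the strip $|\operatorname{Im}s-\mu\gamma^2\xi|<L$ then contains at least $(LT(\xi)/\pi-1)_+$ roots whose real parts are $m\ln\varrho/T(\xi)+o(1)$. A given root belongs to this strip for a set of $\xi$ of measure at most $2L/(|\mu|\gamma^2)$. By Fatou's lemma,

$$\liminf_{\gamma\to\infty}\frac{\zeta^+(B)}{\gamma^2}\ge\frac{|\mu|}{2\pi}\int_0^w\Big(T(\xi)-\frac\pi L\Big)_+d\xi.$$

The same bound holds for $H(B)$ with the extra factor $m\ln\varrho/T(\xi)$ in the integrand. Let $L\to\infty$ and use $\int_0^wt_\alpha(\xi)d\xi=\int\tau r_\alpha^2d\tau$. ∎

A real sinusoidal sweep uses only half of the energy that an interval permits. The third lemma removes this loss. Its recursion and auxiliary quadratic phases follow an idea that I recall from work on real Littlewood polynomials (OpenAI (2026)). A complete proof is given.

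**Lemma 5**

For every $\varepsilon\in(0,1)$, there are a real trigonometric polynomial $F(\theta)=\sum_{k\ne0}c_ke^{jk\cdot\theta}$ in several variables, a real vector $v$ and a finite set $\mathcal K$ of frequencies such that

$$|F|\le1,\qquad0<|k\cdot v|\le|c_k|^2\ \ (k\in\mathcal K),\qquad\sum_{k\in\mathcal K}|k\cdot v|\ge1-\varepsilon. \tag{15}$$

Proof:

Put $\eta=\varepsilon/6$. Define $F_0=0$ and $F_i=F_{i-1}+\frac12(1-F_{i-1}^2)\cos\theta_i$. By induction, $|F_i|\le1$. The mean squares $m_i$ of $F_i$ satisfy $m_i\ge m_{i-1}+(1-m_{i-1})^2/8$, so $m_i\to1$. Fix $d\ge2$ with $m_d\ge1-\eta$, and write

$$F_d(\theta)=\sum_{i=1}^Nb_i\big(e^{jk_i\cdot\theta}+e^{-jk_i\cdot\theta}\big)$$

with real $b_i\ne0$ and distinct frequencies $\pm k_i$. The last nonzero coordinate of every $k_i$ is $\pm1$. Hence no two of the $k_i$ are parallel.

There are vectors $u_1,\dots,u_N\in\mathbb R^d$ with

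$$(1-2\eta)b_i^2\le\prod_{l=1}^N|k_i\cdot u_l|\le(1-\eta)b_i^2,\qquad i=1,\dots,N. \tag{16}$$

To see this, choose $z_l$ orthogonal to $k_l$ and to no other $k_i$, and put $u_l=z_l+\lambda t_lk_l$. As $\lambda\downarrow0$, the $i$th product divided by $\lambda$ tends to $t_i|k_i|^2\prod_{l\ne i}|k_i\cdot z_l|$. Choose $t_i>0$ to make this limit $(1-3\eta/2)b_i^2$. Then fix a small $\lambda$ and divide $u_N$ by it.

For large $T$, consider

$$G(\theta,y)=F_d\Big(\theta+\pi T\sum_{l<N}y_l^2u_l\Big),\qquad y\in[0,1)^{N-1}.$$

For $k=\pm k_i$, the Fourier coefficient of $e^{jk\cdot\theta+2\pi jp\cdot y}$ in $G$ is

$$b_i\prod_{l<N}\int_0^1\exp\big(j\pi T(k\cdot u_l)y^2-2\pi jp_ly\big)dy.$$

Let $\mathcal K$ consist of the pairs $(k,p)$ for which all stationary points $p_l/(T\,k\cdot u_l)$ lie in $[\eta/N,1-\eta/N]$. Put $v=(T^{1-N}u_N,0)$. By Lemma 2, uniformly on $\mathcal K$, the squared modulus of the coefficient is

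$$(1+o(1))\,b_i^2\,T^{1-N}\Big/\prod_{l<N}|k\cdot u_l|.$$

By (16), this strictly exceeds $|(k,p)\cdot v|=T^{1-N}|k\cdot u_N|$ for large $T$.

For each $k$, the number of admissible $p$ is at least $(1-2\eta-o(1))T^{N-1}\prod_{l<N}|k\cdot u_l|$. So the sum in (15) is at least $(1-2\eta)^2(1-\eta)-o(1)$, which exceeds $1-\varepsilon$ for large $T$. Fix such a $T$, and let $F$ be a Fejér mean of $G$ in the angles $2\pi y_l$. Then $F$ is real, has no constant term and satisfies $|F|\le1$. If the order of the mean is large, the finitely many strict inequalities persist. ∎

The quadratic law can now be proved.

**Theorem 3**

Let $R^*$ be as in Lemma 1. As $\gamma\to\infty$, the family (3) satisfies

$$\int_0^{\bar\tau}\tau\|R^*(\tau)\|_F^2d\tau\le\liminf\frac{\zeta_{\max}(\gamma)}{\gamma^2}\le\limsup\frac{\zeta_{\max}(\gamma)}{\gamma^2}\le c_\zeta\,\mathcal E(R), \tag{17}$$

$$\frac{\mathcal E(R)}{2e}\le\liminf\frac{H_{\max}(\gamma)}{\gamma^2}\le\limsup\frac{H_{\max}(\gamma)}{\gamma^2}\le c_H\,\mathcal E(R). \tag{18}$$

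If $n=1$ and $\bar\tau\le(1+\beta_0)\underline\tau$, then

$$\lim_{\gamma\to\infty}\frac{\zeta_{\max}(\gamma)}{\gamma^2}=\int_0^{\bar\tau}\tau R(\tau)^2d\tau. \tag{19}$$

Proof:

For a fixed $D$, one has $\int\|DAD^{-1}\|_F^2\le\gamma^2\int\|DRD^{-1}\|_F^2+O(\gamma)$ uniformly on $\mathcal A_\gamma$. Theorem 1 and the infimum over $D$ give the upper bounds in (17) and (18). The upper bound in (19) follows from Theorem 2 in the same way.

For the lower bounds, apply the similarity of Lemma 1 and leave the entries outside cycles at their nominal values. This reduces the problem to $R=R^*$. Fix $\varepsilon\in(0,1)$ and $\rho>1$, and take $F$, $v$ and $\mathcal K$ from Lemma 5.

Choose step functions $0\le r_\alpha\le R_\alpha$ with $\int r_\alpha^2=(1-\varepsilon)\int R_\alpha^2$. Only cycles with $w_\Gamma>0$ are used. By (5), each $r_\alpha$ can be cut into step functions $r_{\Gamma,\alpha}$ on consecutive intervals, one for each $\Gamma\ni\alpha$, with $\int r_{\Gamma,\alpha}^2=(1-\varepsilon)w_\Gamma$. Define $\Psi_{\Gamma,\alpha}$ from $r_{\Gamma,\alpha}$ as in Lemma 4. Choose vectors $\omega_\Gamma$ whose coordinates are jointly independent over the rationals, and set

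$$A_\alpha(\tau)=\hat A_\alpha(\tau)+\gamma\sum_{\Gamma\ni\alpha}r_{\Gamma,\alpha}(\tau)\,F\Big(\nu\tau\,\omega_\Gamma+\frac{2\pi\gamma^2}{\rho^2}\Psi_{\Gamma,\alpha}(\tau)\,v\Big). \tag{20}$$

Since $F$ is real and $|F|\le1$, this kernel belongs to $\mathcal A_\gamma$ for every $\nu$.

Expanding $F$ puts (20) in the form of Lemma 3, with the distinct nonzero frequencies $k\cdot\omega_\Gamma$. For $k\in\mathcal K$, the corresponding kernel is that of Lemma 4, with $c=c_k$ and $\mu=2\pi(k\cdot v)/\rho^2$. By (15), its parameter $\varrho$ is at least $\rho$. The other values of $k$ make nonnegative contributions. Let $\nu\to\infty$ for each $\gamma$, and then let $\gamma\to\infty$. Summing (14) over $\Gamma$ and $k\in\mathcal K$ gives

$$\liminf\frac{\zeta_{\max}(\gamma)}{\gamma^2}\ge\frac{1-\varepsilon}{\rho^2}\sum_\alpha\int\tau r_\alpha^2d\tau,\qquad\liminf\frac{H_{\max}(\gamma)}{\gamma^2}\ge(1-\varepsilon)^2\,\frac{\ln\rho}{\rho^2}\,\mathcal E(R).$$

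The sum in the first bound is at least $\int\tau\|R\|_F^2-\varepsilon\bar\tau\mathcal E(R)$. Let $\varepsilon\downarrow0$. Then let $\rho\downarrow1$ in the first bound, and take $\rho=\sqrt e$ in the second. ∎

Suppose that the graph of $R$ has a cycle. The two ends of (18) differ by a factor of at most $e$, for every $R$ and every $n$. If the entries of $R$ are constant or nondecreasing on the window, the left side of (17) is at least $(\underline\tau+\bar\tau)\mathcal E(R)/2$. The two ends of (17) then differ by a factor of at most $2/\ln2<2.89$. For arbitrary $R$, both ratios tend to one as $\underline\tau/\bar\tau\to1$, uniformly in $n$. Formula (19) with $\hat A=0$ also shows that the constant one in (9) cannot be lowered.

Quadratic growth cannot be produced by a perturbation of fixed shape and bounded variation. Let $V>0$ be the total variation, in the spectral norm, of a kernel extended by zero. Then $\|M(s)\|\le V/|s|$ for $\operatorname{Re}s\ge0$. So all unstable roots satisfy $|s|\le V$, and $|\Delta(2V)|\ge2^{-n}$. On the circle $|s-2V|=6V$, one has $|\Delta|\le e^{5nV\bar\tau}$. Jensen's formula gives $\zeta(A)\le n(1+8V\bar\tau)$. Hence $\zeta(\hat A+\gamma B)=O(\gamma)$ whenever $\hat A$ and $B$ have bounded variation.

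If the graph of $R$ has no cycle, every feedback loop passes through a known entry, and the order of growth depends on the nominal kernel. Let $\hat A$ be piecewise polynomial, and let $\delta_\alpha(s)$ be the transform of $A_\alpha-\hat A_\alpha$. A determinant is affine in each entry, so

$$\Delta(s)=\sum_J\Delta_J(s)\prod_{\alpha\in J}\delta_\alpha(s), \tag{21}$$

where $J$ runs over the sets of uncertain positions.

Integration by parts shows that each coefficient is a finite sum $\Delta_J=\sum_{l\ge0}s^{-l}P_{J,l}(s)$. Here every $P_{J,l}$ is a finite linear combination of exponentials $e^{-hs}$ with $h\ge0$, and $P_{\emptyset,0}=1$. Let $q_J$ be the least $l$ with $P_{J,l}\not\equiv0$, and put $q_J=\infty$ if there is none. Define

$$\bar q=\min_{J\ne\emptyset}\frac{q_J}{|J|}. \tag{22}$$

If $\bar q=\infty$, all members of the family have the same characteristic equation. All other cases are covered by the next theorem.

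**Theorem 4**

Let $\hat A$ be piecewise polynomial and $\bar q<\infty$. There are constants $c,C>0$, depending on $\hat A$ and $R$, such that for all large $\gamma$,

$$c\,\gamma^{2/(1+2\bar q)}\le\zeta_{\max}(\gamma)\le C\,\gamma^{2/(1+2\bar q)}. \tag{23}$$

Moreover, $\bar q=0$ if and only if the graph of $R$ has a cycle.

Proof:

The term $P_{J,0}$ is the coefficient of $\prod_{\alpha\in J}\delta_\alpha$ in $\det(I_n-[\delta_\alpha])$. It is nonzero exactly when $J$ is a union of vertex-disjoint cycles. This proves the last assertion, and Theorem 3 settles the case $\bar q=0$. Assume $\bar q>0$. Since the $q_J$ are integers, every singleton has $q_J\ge q_1:=\max\{1,\bar q\}$.

*Upper bound.* Choose $\kappa>0$ so that $\Delta_\emptyset$ has no zero on $\operatorname{Re}s=-\kappa$. For $A\in\mathcal A_\gamma$, the function $\psi=\Delta/\Delta_\emptyset$ tends to one at infinity in the half plane $\operatorname{Re}s\ge-\kappa$. Since $\delta_\alpha(\sigma)=O(1/\sigma)$, (21) gives $\psi(\sigma)=1+O(\sigma^{-2})$ as $\sigma\to+\infty$.

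Multiply $\psi$ by the factors $(s-p)/(s+\bar p+2\kappa)$ for the zeros $p$ of $\Delta_\emptyset$ in this half plane. Divide it by the same factors for the unstable roots of $\Delta$. The result is bounded and analytic, and its boundary modulus is $|\psi|$. Bound its log-modulus at $\sigma$ by the Poisson integral, multiply by $\sigma$, and let $\sigma\to\infty$. This gives

$$\kappa\,\zeta(A)\le C+\frac1{2\pi}\int_{\mathbb R}\ln_+|\psi(-\kappa+j\omega)|\,d\omega, \tag{24}$$

where $C$ denotes constants independent of $A$ and $\gamma$.

Put $f(\omega)=\max_\alpha|\delta_\alpha(-\kappa+j\omega)|$ and $y=f\,(1+|\omega|)^{-\bar q}$. Parseval's identity gives $\int f^2\le C\gamma^2$. The term of $\psi$ indexed by $J$ is bounded by $Cy^{|J|}$, and for singletons also by $Cf(1+|\omega|)^{-q_1}$. Consequently

$$\ln_+|\psi|\le C\ln(1+y)\qquad\text{and}\qquad\ln_+|\psi|\le C\big(y^2+f\,(1+|\omega|)^{-q_1}\big).$$

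Let $\Omega=\gamma^{2/(1+2\bar q)}\ge1$. For $|\omega|\le\Omega$, use the first estimate together with $\ln(1+y)\le f\Omega^{-\bar q}+\bar q\ln(\Omega/|\omega|)$. For $|\omega|>\Omega$, use the second. By the Cauchy-Schwarz inequality, the integral in (24) is at most

$$C\big(\gamma\Omega^{1/2-\bar q}+\Omega+\gamma^2\Omega^{-2\bar q}+\gamma\Omega^{1/2-q_1}\big)\le C\Omega.$$

*Lower bound.* Among the sets attaining (22), let $J$ be minimal under inclusion, and put $m=|J|$. Choose $r,d>0$ and points $t_\alpha\ge0$ so that $R_\alpha\ge r$ on $[t_\alpha,t_\alpha+d]$ for each $\alpha\in J$. On that interval, perturb the entry $\alpha$ by

$$\gamma r\cos\big(\Omega(\tau-t_\alpha+1)^2/2\big),$$

and make no other perturbation. Here $\Omega$ is redefined by $\gamma r\sqrt{\pi/(2\Omega)}=\lambda\Omega^{\bar q}$, where the constant $\lambda$ is chosen below. Thus $\Omega$ is a constant multiple of $\gamma^{2/(1+2\bar q)}$.

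Let $\xi\in[1+d/3,1+2d/3]$. By Lemma 2, uniformly in $\xi$ and for bounded $z$,

$$\delta_\alpha(j\Omega\xi+z)=\lambda\Omega^{\bar q}\big(e^{j\phi_\alpha}e^{-z(t_\alpha+\xi-1)}+o(1)\big).$$

By the minimality of $J$, the terms of (21) indexed by its nonempty proper subsets tend to zero. Write $P_{J,q_J}(s)=\sum_lp_le^{-h_ls}$, with $h_0<h_1<\cdots$ and $p_0\ne0$. Put $T=\sum_{\alpha\in J}(t_\alpha+\xi-1)\ge d/3$. Then, for some real phases,

$$\Delta(j\Omega\xi+z)=1+\lambda^m\xi^{-q_J}\sum_lp_le^{j\phi_l}e^{-z(T+h_l)}+o(1). \tag{25}$$

Define $\sigma_0$ by $\lambda^m\xi^{-q_J}|p_0|e^{-\sigma_0(T+h_0)}=1$, and write $z=\sigma_0+z'$. As $\lambda\to\infty$, one has $\sigma_0\to\infty$. The main part of (25) then differs from a function $1+e^{j\phi}e^{-z'(T+h_0)}$ by a quantity tending to zero, uniformly in $\xi$, the phases and bounded $z'$. This function has a simple zero with $|z'|\le3\pi/d$.

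Fix a large $\lambda$, and then let $\gamma$ be large. By Rouché's theorem, every $\xi$ in the interval yields an unstable root whose imaginary part is within a fixed distance of $\Omega\xi$. There are therefore at least $c\Omega$ unstable roots. ∎

**Corollary 1**

Consider the retarded system $\dot x(t)=\sum_lA_lx(t-h_l)+\int_0^{\bar\tau}A(\tau)x(t-\tau)d\tau$, with finitely many fixed matrices $A_l$ and delays $h_l\ge0$. Let $A$ range over $\mathcal A_\gamma$, with $\hat A$ piecewise polynomial. If the graph of $R$ has a cycle, the largest number of unstable roots has exact order $\gamma^{2/3}$ as $\gamma\to\infty$.

Proof:

The characteristic determinant divided by $s^n$ has the form (21). It satisfies $q_J\ge|J|$, with equality when $J$ is a cycle, so $\bar q=1$. The factor $s^n$ cancels in $\psi$. The proof of Theorem 4 therefore applies, with the zeros of the undivided determinants used in deriving (24). ∎

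## 4. Algorithm

For a family (3) with piecewise polynomial $\hat A$, the results are applied as follows. No frequency sweep is needed.

**Algorithm:**

1. Compute $c_\zeta$ and $c_H$ from (6).

2. For the given $\gamma$, compute $E_{ik}=\int(|\hat A_{ik}|+\gamma R_{ik})^2d\tau$. Minimize the convex function $\sum_{i,k}E_{ik}e^{y_i-y_k}$ over $y\in\mathbb R^n$. By Theorem 1, any value $E$ of this function certifies $\zeta_{\max}(\gamma)\le c_\zeta E$ and $H_{\max}(\gamma)\le c_HE$.

3. Form the graph of $R$. If it has no cycle, go to step 5.

4. Balance the matrix $[\int R_{ik}^2]$ on each strongly connected component to obtain $R^*$. The growth is quadratic, and its coefficients are bounded by (17) and (18). Stop.

5. Expand the determinant as in (21) and compute $\bar q$. If $\bar q=\infty$, every member has the nominal count. Otherwise the order of growth is $\gamma^{2/(1+2\bar q)}$.

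## 5. Numerical evaluations

The following three examples are evaluated in closed form.

**Example 1**

Let $n=1$ and $-\gamma\le a(\tau)\le\gamma$ on $[0,1]$, with $\gamma>1$. The nonzero roots of the two bounding kernels solve $s=\pm\gamma(1-e^{-s})$. The map $s\mapsto\gamma(1-e^{-s})$ sends the open right half plane into the disk $|s-\gamma|<\gamma$. It follows that the lower kernel is stable and, by the Schwarz lemma, that the upper kernel has exactly one unstable root. Nevertheless, (17) gives a kernel between them with at least $(1/2-o(1))\gamma^2$ unstable roots. By Theorem 1, none has more than $1.443\gamma^2$.

The lower coefficient can be improved here. Let $F$ be a high-order Fejér mean of $\operatorname{sgn}(\cos\theta_1+\dots+\cos\theta_d)$. By the central limit theorem, its $2d$ coefficients at $e^{\pm j\theta_i}$ are asymptotic to $(\pi d)^{-1/2}$. A constant kernel greater than one on $[0,1]$ has a positive root. Apply Lemma 3 to $\gamma F(\nu\tau\omega)$, where $\omega$ has rationally independent coordinates and $d=\lfloor(1-\varepsilon)\gamma^2/\pi\rfloor$. This gives $\liminf\zeta_{\max}/\gamma^2\ge2/\pi>1/2$. Some restriction on the window is therefore necessary in (9) and (19).

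**Example 2**

Let the window be $[9,10]$, and let

$$R=\begin{bmatrix}1&4\\1/4&0\end{bmatrix},\qquad\text{so that}\qquad R^*=\begin{bmatrix}1&1\\1&0\end{bmatrix}$$

on it. Balancing reduces the energy from $17.0625$ to $\mathcal E(R)=3$, and $c_\zeta=11$. For every nominal kernel on this window, all limit points of $\zeta_{\max}(\gamma)/\gamma^2$ lie in $[28.5,33]$. Those of $H_{\max}(\gamma)/\gamma^2$ lie in $[0.551,0.702]$.

**Example 3**

Let $n=2$, with zero diagonal entries. Let $A_{12}$ be the only uncertain entry, with nominal value zero. Let $A_{21}$ be the B-spline of degree $n_0$ with integer knots. Then

$$\Delta(s)=1-\delta_{12}(s)\left(\frac{1-e^{-s}}{s}\right)^{n_0+1},$$

so $\bar q=n_0+1$. The largest number of unstable roots has exact order $\gamma^{2/(2n_0+3)}$.

## 6. Conclusion

The order of growth of the worst-case number of unstable roots was determined for all families (3) with a piecewise polynomial nominal kernel. When the uncertain entries form a loop, both the number of unstable roots and the sum of their real parts grow quadratically with the width of the interval. Their coefficients are controlled by the balanced width, with constants independent of the dimension. For scalar systems with a sufficiently narrow delay window, a sharp area inequality gives the exact coefficient of the count.

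The bounds of Theorems 1 and 2 hold at every width, whereas the lower bounds are asymptotic and come with no rate. The constant $\beta_0$ has not been evaluated. For wide windows and for matrix kernels, the existence and value of $\lim\zeta_{\max}(\gamma)/\gamma^2$ remain open in general.

**References**

Anikushin, M., & Romanov, A. (2026). Quadratic Bendixson criterion for delay systems: a numerical implementation. arXiv:2611.12972.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Chitour, Y., Gonçalves Netto, F., & Mazanti, G. (2025). Strong stability of linear functional equations with distributed delays. arXiv:2510.25581.

Eaves, B. C., Hoffman, A. J., Rothblum, U. G., & Schneider, H. (1985). Line-sum-symmetric scalings of square nonnegative matrices. *Mathematical Programming Study*, *25*, 124-141.

Fonseca, I., & Mantegazza, C. (2000). Second order singular perturbation models for phase transitions. *SIAM Journal on Mathematical Analysis*, *31*(5), 1121-1143.

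Freudenberg, J. S., & Looze, D. P. (1985). Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Transactions on Automatic Control*, *30*(6), 555-565.

Hassard, B. D. (1997). Counting roots of the characteristic equation for linear delay-differential systems. *Journal of Differential Equations*, *136*(2), 222-235.

Kahane, J.-P. (1980). Sur les polynômes à coefficients unimodulaires. *Bulletin of the London Mathematical Society*, *12*(5), 321-342.

Lichtner, M., Wolfrum, M., & Yanchuk, S. (2011). The spectrum of delay differential equations with large delay. *SIAM Journal on Mathematical Analysis*, *43*(2), 788-802.

Mallet-Paret, J. (1976). Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. *Journal of Differential Equations*, *22*(2), 331-348.

Melchor-Aguilar, D. (2016). New results on robust exponential stability of integral delay systems. *International Journal of Systems Science*, *47*(8), 1905-1916.

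Melchor-Aguilar, D., Kharitonov, V., & Lozano, R. (2010). Stability conditions for integral delay systems. *International Journal of Robust and Nonlinear Control*, *20*(1), 1-15.

Nair, G. N., Fagnani, F., Zampieri, S., & Evans, R. J. (2007). Feedback control under data rate constraints: an overview. *Proceedings of the IEEE*, *95*(1), 108-137.

OpenAI (2026). Asymptotically minimal maxima of real Littlewood polynomials. Preprint. Cited from memory, for attribution only.

Ortiz, R., Egorov, A., & Mondié, S. (2021). Necessary and sufficient stability conditions for integral delay systems. arXiv:2108.05854.

Osborne, E. E. (1960). On pre-conditioning of matrices. *Journal of the ACM*, *7*(4), 338-345.

Sadov, S. (2016). Lower bound for cyclic sums of Diananda type. *Archiv der Mathematik*, *106*, 135-144.

Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press.

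Stépán, G. (1989). *Retarded Dynamical Systems: Stability and Characteristic Functions*. Longman.

Taghavian, H. (2020). A systematic approach towards robust stability analysis of integral delay systems with general interval kernels. arXiv:2008.10036.

Temam, R. (1997). *Infinite-Dimensional Dynamical Systems in Mechanics and Physics* (2nd ed.). Springer.
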